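# Dimension-Free Estimation and Inference for Win Measures with Hierarchical Endpoints Subject to Outcome-Dependent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Win measures for incomplete hierarchical endpoints can be estimated from joint cell probabilities. When dropout depends on earlier outcomes, however, each cell has its own unknown missingness probability. With many sparse cells, even the mean of a later endpoint then cannot be estimated without a model. We show that win measures escape this curse of dimensionality. For any number of ordinal, continuous or mixed endpoints, a product-limit estimator of the win probability has bias at most $2/\nu$ and variance at most $8/\nu$. Here $\nu$ is the smaller group size times a lower bound on the probability of complete observation. The estimator attains the asymptotic minimax risk $1/(4\nu)$, and its jackknife confidence interval is asymptotically valid uniformly in the numbers of endpoints and categories. We also construct an interval that has guaranteed finite-sample coverage without positivity, and root-$n$ length when positivity holds. Finally, we characterize the comparison rules that share this property. A win–loss–tie rule admits a uniformly consistent estimator if and only if a combinatorial quantity, its width, is finite. Hierarchical rules have width one, whereas any positive margin on a continuous first endpoint makes the width infinite.

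## 1 Introduction

Many randomized trials compare participants on several endpoints in order of clinical priority. The resulting win, loss and tie probabilities define the win ratio (WR), win odds (WO), net benefit (NB) and desirability of outcome ranking (DOOR) (Buyse, 2010; Pocock et al., 2012; Evans and Follmann, 2016). Scoring a comparison as a tie when a value is missing biases these measures, even under completely random missingness (Li et al., 2024).

Liu et al. (2026b) remove this bias for ordinal endpoints. They write the win probability as a sum of products of joint cell probabilities and estimate each cell by inverse probability weighting or its augmented version. They list three limitations: continuous endpoints are not covered, many endpoints or categories make the cells sparse, and missingness may not depend on earlier outcomes. Their Remark 1 mentions a sequential factorization of the outcome distribution, with the warning that sparse histories may make it unstable.

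General theory suggests that these limitations cannot all be lifted without a model. Suppose that $Y_1\in[0,1]$ is always observed and that a binary $Y_2$ is missing at random given $Y_1$. Then no estimator of $\Pr(Y_2=1)$ is uniformly consistent (Robins and Ritov, 1997). If $Y_1$ has $d$ categories, the minimax squared error is of order $1/n+\{d/(n\log n)\}^2$ in the range $d=O(n\log n)$. The lower bound is due to Zeng et al. (2024), and Tan and Syrgkanis (2026) report a matching estimator. We ask: **do win measures inherit the curse of dimensionality from the cells out of which they are built?**

Existing work on incomplete win statistics does not address this question. Efron (1967) and Péron et al. (2018) use Kaplan–Meier curves for censored comparisons. Dong et al. (2020, 2021) use censoring weights, and Fang and Li (2026a,b) develop conditional tie weighting and doubly robust estimators based on working models. The closest model-free result is that of Liu et al. (2026a). It treats two endpoints, the second of which is used at a single history, namely survival to the end of follow-up. We know of no guarantee that is uniform in the number of outcome histories.

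Our contributions are as follows. First, we show that the answer is no. We analyze the sequential factorization without any model, smoothing or merging of categories. The estimator itself is classical (Little and Rubin, 2002). What is new is that its bias, variance, linear expansion and jackknife variance obey bounds that do not involve the numbers of endpoints or categories. The reason is that, against a given comparator, only one path through the cells can affect the result. The probability lost to empty cells on that path is at most the weight of one extra participant.

Second, we give inference that is valid at every sample size. From the incomplete data we build records that are initial segments of an exactly independent complete sample. Some records are cut short, but very few pairs are left unresolved.

Third, we determine which comparison rules escape the curse. This explains the different roles of endpoints, baseline covariates, margins and the order of priority.

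Section 2 presents the estimator and the inference procedures. Section 3 treats general comparison rules, and Section 4 concludes. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Problem set-up and assumptions

We observe two independent groups of i.i.d. participants, with $n_1$ on treatment and $n_0$ on control. A participant in group $a$ has endpoints $\mathbf Y=(Y_1,\dots,Y_K)$ with law $P_a$, where $K\ge2$. Each $Y_k$ takes values in a Borel set $\mathcal Y_k\subseteq\mathbb R$ with at least two points, and larger values are better. The laws $P_a$ are otherwise unrestricted.

Let $\widetilde R_{1:k}$ indicate that the first $k$ endpoints are all observed. Let $D$ be the largest such $k$, with $D=0$ if $Y_1$ is missing. Our procedures use only $O=Y_{1:D}$, so nonmonotone patterns are allowed.

A *history* is a sequence $u=(y_1,\dots,y_k)$ with $0\le k\le K$, and it is *complete* if $k=K$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The history $u$ followed by $x$ is $ux$. The joint cell probabilities are $P_a[u]=P_a(Y_{1:k}=u)$.

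**Assumption 1 (Missingness mechanism and positivity).** Within each group:

(i) $\widetilde R_{1:k}$ is independent of $Y_k$ given $Y_{1:k-1}$, for $k=1,\dots,K$;

(ii) $\Pr(\widetilde R_{1:K}=1\mid\mathbf Y)\ge\epsilon$ almost surely, for some $\epsilon\in(0,1]$.

Part (i) lets missingness depend arbitrarily on the group and on all higher-priority endpoints. It holds under monotone missingness at random. It also holds under Assumption 1 of Liu et al. (2026b), once any covariates are listed as leading coordinates (Section 3.2).

Let $\mathcal P_\epsilon$ be the set of all pairs of laws satisfying Assumption 1, and put
$$
n=\min(n_0,n_1),\qquad \nu=n\epsilon .
$$
Throughout, $C$ denotes an absolute constant that may change between occurrences. It does not depend on $K$, the sets $\mathcal Y_k$, the laws, the sample sizes or $\epsilon$.

### 2.2 Target win measures and the width of a comparison rule

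A *comparison rule* is a Borel function $h(y,y')\in[0,1]$ of a treated and a control outcome. Its target is
$$
\theta=\iint h\,dP_1\,dP_0 .
$$
The *hierarchical* rules compare two outcomes at the first endpoint where they differ. The indicators of a win and of a loss give $p_W$ and $p_L$. Scoring a win, tie and loss as $1$, $1/2$ and $0$ gives $\theta_{\rm DOOR}$. Then
$$
\theta_{\rm WR}=\frac{p_W}{p_L},\qquad \theta_{\rm NB}=2\theta_{\rm DOOR}-1,\qquad \theta_{\rm WO}=\frac{\theta_{\rm DOOR}}{1-\theta_{\rm DOOR}} .
$$

**Definition 1.** A history $u$ is *undecided* against $y'$ if $h(y,y')$ is not constant over the completions $y$ of $u$. Consider sets of histories that are undecided against one comparator and in which no member is a prefix of another. The *width* of $h$ is the supremum of their sizes, over all comparators and over both assignments of the two roles.

Under a hierarchical rule, only prefixes of $y'$ can be undecided against $y'$. Hierarchical rules therefore have width one, whatever $K$ and the sets $\mathcal Y_k$ may be.

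### 2.3 Proposed product-limit estimator

Within group $a$, let $N_u$ count the participants with $O\succeq u$, and let $M_u$ count those with $O\succ u$. Define
$$
\widehat P_a[\emptyset]=1,\qquad \widehat P_a[ux]=\widehat P_a[u]\,\frac{N_{ux}}{M_u},\qquad 0/0=0 .
$$
Equivalently, start a random walk at the empty history, move from $u$ to $ux$ with probability $N_{ux}/M_u$, and stop when $M_u=0$. Let $\widehat P_a$ be the law of the final history. With sparse data, much of its mass may lie on incomplete histories.

We extend $h$ to incomplete histories by filling the missing coordinates with fixed default values. For a hierarchical rule we instead score two histories as a tie when one is a prefix of the other, and otherwise compare them where they first differ. The estimator is
$$
\widehat\theta=\iint h\,d\widehat P_1\,d\widehat P_0 .
$$
In particular,
$$
\widehat p_W=\sum_u\sum_{x>x'}\widehat P_1[ux]\,\widehat P_0[ux'],
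$$
which is the cell formula of Liu et al. (2026b) with product-limit cell probabilities. The estimator has no tuning parameter and does not use $\epsilon$.

For an incomplete history $u$ of length $k$, let $\pi(u)=\Pr(D>k\mid Y_{1:k}=u)$ in the group under consideration. For a bounded function $f$, put $\mu_f(u)=\mathbb E\{f(\mathbf Y)\mid Y_{1:k}=u\}$ and
$$
\psi_f(O)=\sum_{k=0}^{D-1}\frac{\mu_f(Y_{1:k+1})-\mu_f(Y_{1:k})}{\pi(Y_{1:k})}. \tag{1}
$$
This is the usual efficient influence function under monotone missingness at random (Robins et al., 1995). Let $\psi_1$ be (1) in the treated group with $f_1=\int h(\cdot,y')P_0(dy')$. Let $\psi_0$ be (1) in the control group with $f_0=\int h(y,\cdot)P_1(dy)$. Finally, set
$$
L=\sum_{a=0}^1\frac1{n_a}\sum_{i=1}^{n_a}\psi_a(O_{ai}),\qquad V=\operatorname{Var}(L).
$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $h$ has width at most $w$, where $1\le w<\infty$. Then*
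$$
|\mathbb E\widehat\theta-\theta|\le\frac{2w}{\nu},\qquad \operatorname{Var}(\widehat\theta)\le\frac8\nu .
$$
*Moreover, $\mathbb EL=0$, $V\le1/(4\nu)$, and*
$$
\mathbb E(\widehat\theta-\theta-L)^2\le C\delta^2,\qquad\text{where }\ \delta^2=\frac{w^{1/2}}{\nu^{3/2}}+\frac{w^2}{\nu^2}.
$$

For hierarchical rules $w=1$, and we obtain the minimax risk with its leading constant.

**Corollary 2.** *Let $\theta$ be $p_W$, $p_L$ or $\theta_{\rm DOOR}$, and let $\nu\ge1$. With the infimum taken over all estimators $T$,*
$$
\frac1{2(1+\sqrt\nu)}\le\inf_T\sup_{\mathcal P_\epsilon}\{\mathbb E(T-\theta)^2\}^{1/2}\le\sup_{\mathcal P_\epsilon}\{\mathbb E(\widehat\theta-\theta)^2\}^{1/2}\le\frac1{2\sqrt\nu}+\frac C{\nu^{3/4}} .
$$

The lower bound already holds for a binary outcome that is missing completely at random with a known probability. Thus the unknown mechanism, the number of endpoints and the sparsity of the cells add nothing to the leading term of the worst-case risk.

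### 2.4 Variance estimation

Let $\Delta_{ai}$ be $\widehat\theta$ minus the estimate obtained after deleting participant $i$ of group $a$. Lemma A.2 gives these differences in closed form. We use the jackknife estimator
$$
\widehat V=\sum_{a,i}\Delta_{ai}^2 .
$$

**Theorem 3.** *Under the conditions of Theorem 1,*
$$
\mathbb E(\widehat V^{1/2}-V^{1/2})^2\le C\delta^2 .
$$
*Consequently, $(\widehat\theta-\theta)/\widehat V^{1/2}$ converges in law to $N(0,1)$ along every sequence of problems with $\delta^2/V\to0$. The number of endpoints, their ranges, the laws and $\epsilon$ may all vary along the sequence.*

For hierarchical rules the condition is $\nu^{3/2}V\to\infty$. For fixed $\epsilon$ it holds whenever $nV$ stays bounded away from zero.

**Remark 1.** Intervals for NB and WO follow by transforming the DOOR interval. For WR, suppose that $p_W$ and $p_L$ stay bounded away from zero. Applying Theorem 1 to both probabilities gives
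$$
\log\widehat\theta_{\rm WR}-\log\theta_{\rm WR}=\frac{L_W}{p_W}-\frac{L_L}{p_L}+O_p(\nu^{-3/4}).
$$
The corresponding variance estimator is $\sum_{a,i}(\Delta_{W,ai}/\widehat p_W-\Delta_{L,ai}/\widehat p_L)^2$.

### 2.5 Finite-sample inference without positivity

In this subsection $h$ is hierarchical. Fix an integer $m\ge1$ without looking at the data, and start with $m$ empty *records* in each group. For $k=0,\dots,K-1$ and each history $u$ of length $k$, proceed as follows within each group.

1. List the records equal to $u$ and the participants with $O\succ u$, both in order of their labels.
2. Pair the two lists as far as possible. Extend each paired record by its partner's value of $Y_{k+1}$.
3. Stop each unpaired record permanently.

Using each observed transition at most once is the idea behind the queue-based evaluator of Mandel et al. (2016) in reinforcement learning.

Call a treated–control pair of records *unresolved* if one of them is incomplete and is a prefix of the other. Every other pair has a score that does not depend on how the records are completed. Let $\underline U$ and $\overline U$ be the average scores over the $m^2$ pairs when unresolved pairs are scored $0$ and $1$, respectively. These are worst-case bounds in the manner of Horowitz and Manski (2000). Define
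$$
I_m(\alpha)=\left[\underline U-\sqrt{\frac{\log(2/\alpha)}{2m}},\ \ \overline U+\sqrt{\frac{\log(2/\alpha)}{2m}}\right].
$$

**Theorem 4.** *Suppose that Assumption 1(i) holds, and let $0<\alpha<1$.*

*(a) On an enlarged probability space, the records can be completed to two independent i.i.d. samples of size $m$ from $P_1$ and $P_0$. The interval $I_m(\alpha)$ covers $\theta$ with probability at least $1-\alpha$.*

*(b) If Assumption 1(ii) also holds and $m\le(1-\eta)\nu$ for some $\eta\in(0,1)$, then*
$$
\mathbb E(\overline U-\underline U)\le\frac{120}{\eta^2m}.
$$

*(c) Let $m_j=\lfloor n2^{-j}\rfloor$, and let $I$ be the intersection of $[0,1]$ with the intervals $I_{m_j}(\alpha/\{j(j+1)\})$ over all $j\ge1$ with $m_j\ge1$. Then $I$ covers $\theta$ with probability at least $1-\alpha$. For every $\epsilon$ for which Assumption 1(ii) holds, its expected length is at most*
$$
C\sqrt{\frac{\log(2/\alpha)+\log\log(4/\epsilon)}{n\epsilon}} .
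$$

By parts (a) and (b), the incomplete trial contains a complete trial of almost $\nu$ participants per group, apart from $O(m)$ of its $m^2$ comparisons. Part (c) does not require knowledge of $\epsilon$. An interval for WR follows by combining intervals for $p_W$ and $p_L$, each with error probability $\alpha/2$.

**Remark 2.** Part (a) also gives a finite-sample test of $P_1=P_0$. Break ties between complete records using independent uniform labels, and count the resolved pairs won by treatment. This count is at most the tie-broken Mann–Whitney count of the completed samples, which has the standard null distribution. Comparing it with the usual upper critical value therefore gives a test of level at most $\alpha$. The two groups may have different, unknown missingness mechanisms.

## 3 Applications to Other Comparison Rules

### 3.1 Rules that can be estimated without a model

For win–loss–tie rules, finite width is necessary as well as sufficient.

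**Theorem 5.** *Let $h$ take values in $\{0,1/2,1\}$, and fix $\epsilon\in(0,1)$. If the width of $h$ is finite, then $\widehat\theta$ is root-$n$ consistent uniformly over $\mathcal P_\epsilon$. If the width is infinite, then for all $n_0,n_1$,*
$$
\inf_T\sup_{\mathcal P_\epsilon}\{\mathbb E(T-\theta)^2\}^{1/2}\ge\frac{1-\epsilon}{4(1+\epsilon)} .
$$
*The lower bound holds even within monotone missing-at-random mechanisms.*

**Remark 3.** The dependence on a finite width in Theorem 1 is also correct up to a logarithm. Let $n_0=n_1$, fix $\epsilon<1/2$, and let $h$ be as in Theorem 5 with width $w=O(n\log n)$. A reduction to Zeng et al. (2024), given in Appendix A.7, shows that for large $n$ the minimax squared error is at least a constant multiple of $w^2/(n\log n)^2$.

Among strict rankings, width one singles out hierarchies. The ordering of an endpoint's categories may depend on earlier endpoints, as in the conditionally lexicographic orders of Booth et al. (2010).

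**Proposition 6.** *Let $h$ score better, identical and worse outcomes as $1$, $1/2$ and $0$ according to a strict total order. Then $h$ has width one if and only if the following holds. For each incomplete history $u$ there is a total order on the values of the next endpoint, and that order ranks any two outcomes whose longest common prefix is $u$.*

### 3.2 Covariates, margins and the order of priority

We use the scores $1$, $1/2$ and $0$ in the following examples.

**Baseline covariates.** List a fully observed covariate $X$ as a leading coordinate that the hierarchical rule ignores. Missingness may then depend jointly on $X$ and on earlier endpoints. If $X$ has $S$ levels, the width is $S$, so the mean squared error is at most $8/\nu+4S^2/\nu^2$. If $X$ ranges over an interval, the width is infinite. Thus some restriction on how covariates act, such as the working models of Liu et al. (2026b), is unavoidable for continuous covariates. No comparable restriction is needed for the endpoints.

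**Margins.** Suppose that endpoint $k$ decides a comparison only when the two values differ by more than $c_k$. For integer-valued endpoints and integer margins, an undecided history must lie within the margins of the comparator in every coordinate. Hence
$$
w\le\prod_{k<K}(2c_k+1),
$$
regardless of the numbers of categories. Now let $K=2$, $\mathcal Y_1=[0,1]$ and $c_2=0$. If $c_1=0$, Corollary 2 applies. If $c_1>0$, every value within $c_1$ of $y_1'$ is undecided, and no uniformly consistent estimator exists.

**Reversed priority.** Suppose that $Y_1,\dots,Y_K$ are successive visits, with $\ell_k$ categories at visit $k$, and that later visits have higher priority. Choose a comparator that is worst at visit $K$ and best at all other visits. Every history of length $K-1$ is then undecided, so $w=\ell_1\cdots\ell_{K-1}$. For binary endpoints, reversing the priority raises the width from $1$ to $2^{K-1}$.

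## 4 Concluding Remarks

For hierarchical win measures, continuous endpoints, sparse cells and dropout that depends on higher-priority outcomes can be handled together without a model. The cell probabilities may be estimated poorly while the win measures are estimated at the minimax rate. The property belongs to the comparison rule, and its width determines whether the property holds.

Several limitations remain. Assumption 1(i) excludes dependence of an endpoint's missingness on its own value given the earlier endpoints. We do not use values observed after a gap, nor the equality of covariate distributions under randomization. The lower bounds are worst-case statements and do not preclude good performance under smoothness assumptions. For widths between $\sqrt n$ and $n\log n$, our upper and lower bounds differ by logarithmic factors. Finally, the intervals of Theorem 4 are conservative and depend on the labeling of participants, and we have not studied the procedures numerically.

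## References

Booth, R., Chevaleyre, Y., Lang, J., Mengin, J. and Sombattheera, C. (2010). Learning conditionally lexicographic preference relations. *Proceedings of ECAI 2010*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine*, 29, 3245–3257.

Dong, G., Mao, L., Huang, B., et al. (2020). The inverse-probability-of-censoring weighting (IPCW) adjusted win ratio statistic. *Journal of Biopharmaceutical Statistics*, 30, 882–899.

Dong, G., Huang, B., Wang, D., et al. (2021). Adjusting win statistics for dependent censoring. *Pharmaceutical Statistics*, 20, 440–450.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium*, 4, 831–853.

Evans, S. R. and Follmann, D. (2016). Using outcomes to analyze patients rather than patients to analyze outcomes. *Statistics in Biopharmaceutical Research*, 8, 386–393.

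Fang, X. and Li, F. (2026a). Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507.

Fang, X. and Li, F. (2026b). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21, 182–197.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. *Journal of the American Statistical Association*, 95, 77–84.

Li, H., Chen, W.-C., Lu, N., Tang, R. and Zhao, Y. (2024). The elusiveness of the win ratio parameter in the presence of missing data. *Therapeutic Innovation & Regulatory Science*, 58, 431–432.

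Little, R. J. A. and Rubin, D. B. (2002). *Statistical Analysis with Missing Data*, 2nd edition. Wiley.

Liu, Y., Barnhart, H., O'Brien, S., Lokhnygina, Y. and Matsouaka, R. A. (2026a). Estimation and inference of the win ratio for two hierarchical endpoints subject to censoring and missing data. arXiv:2602.13533.

Liu, Y., Barnhart, H., O'Brien, S., Lokhnygina, Y. and Matsouaka, R. A. (2026b). Estimation and inference for win measures with multiple ordinal endpoints subject to missingness. arXiv:2605.27085.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *Proceedings of AAAI 2016*.

Péron, J., Buyse, M., Ozenne, B., Roche, L. and Roy, P. (2018). An extension of generalized pairwise comparisons for prioritized outcomes in the presence of censoring. *Statistical Methods in Medical Research*, 27, 1230–1239.

Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio. *European Heart Journal*, 33, 176–182.

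Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *Journal of the American Statistical Association*, 90, 106–121.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45, 73–88.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

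# Appendix

## A Technical Proofs

### A.1 Preliminaries

Sections A.1–A.4 concern one group. There we drop the index $a$, write $n$ for the size of that group, and put $\nu=n\epsilon$.

Fix regular conditional laws $q(\cdot\mid u)$ of the next endpoint, and use them to define $\mu_f(u)$ at every history. Let $\mathcal F_k$ be generated by all observed histories truncated at length $k$, together with the indicators $I(D>k)$. Assumption 1(i) gives the following fact.

**(F)** Given $\mathcal F_k$, the values $Y_{k+1}$ of the participants with $D>k$ are independent, with laws $q(\cdot\mid Y_{1:k})$.

It also gives $\Pr(D\ge k\mid Y_{1:k})=\pi(Y_{1:k-1})$ for $k\ge1$. Hence $\pi$ is almost surely nonincreasing along $\mathbf Y$, and $P$ and $\pi$ determine the law of $O$. Our procedures use only $O$, so we may assume that
$$
\Pr(D>k\mid\mathbf Y)=\pi(Y_{1:k}),\qquad k<K .
$$
After a change on a null set, $\pi$ is nonincreasing along every path and, under Assumption 1(ii), is at least $\epsilon$.

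Along a path $\emptyset=u_0\prec u_1\prec\cdots$, with $u_k$ of length $k$, write $\pi_k,\mu_k,N_k,M_k$ for the values at $u_k$. Put
$$
\pi_{-1}=1,\qquad \lambda_k=\pi_k/\pi_{k-1},\qquad b_k=\pi_kP[u_k].
$$
The observed history is generated by a Markov chain. At $u_k$ it continues with probability $\lambda_k$, and it then draws the next endpoint from $q(\cdot\mid u_k)$. In particular, $b_k=\Pr(O\succ u_k)$.

Along the path of $\mathbf Y$, the inequality $(\pi_{d-1}-\pi_d)/\pi_{d-1}^2\le1/\pi_d-1/\pi_{d-1}$ gives
$$
\mathbb E\left\{\frac{I(D\ge1)}{\pi_{D-1}^2}\,\Big|\,\mathbf Y\right\}=\sum_{d=1}^{K-1}\frac{\pi_{d-1}-\pi_d}{\pi_{d-1}^2}+\frac1{\pi_{K-1}}\le\frac2\epsilon . \tag{A.1}
$$
We also use summation by parts. With $c_{-1}=0$,
$$
\sum_{k<d}c_k(g_{k+1}-g_k)=\sum_{k<d}(c_k-c_{k-1})(g_d-g_k). \tag{A.2}
$$

Below, $f$ is a Borel function from histories to $[0,1]$. The summands in (1) are martingale differences. Using this and (A.2),
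$$
\mathbb E\psi_f=0,\qquad \mathbb E\psi_f^2=\sum_k\mathbb E\frac{(\mu_{k+1}-\mu_k)^2}{\pi_k}\le\frac{\operatorname{Var}f(\mathbf Y)}\epsilon,\qquad |\psi_f|\le\frac1\epsilon . \tag{A.3}
$$

Call $u$ *undecided for $f$* if $f$ is not constant on $\{v:v\succeq u\}$, and define the width of $f$ as in Definition 1. Undecided histories are incomplete, and their prefixes are undecided. If $f$ has width at most $w$, they therefore form a union of at most $w$ paths.

For the extensions in Section 2.3, all the functions $h(\cdot,u')$ and $h(u,\cdot)$ have width at most $w$. This is immediate for default values. For the hierarchical extension, only proper prefixes of the comparator can be undecided.

Finally, we use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $T$ is a function of independent variables and $T_i$ does not depend on the $i$th variable, then $\operatorname{Var}T\le\sum_i\mathbb E(T-T_i)^2$.

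### A.2 Moments of the product-limit weights

**Lemma A.1.** *Fix a path $u_0\prec\cdots\prec u_d$ with $d<K$, and a sample of size $s\ge0$. Define*
$$
W_k=\frac1{s+1}\prod_{j=0}^k\frac{N_j+1}{M_j+1},\qquad Z_k=(s+1)\pi_kW_k,\qquad \Gamma=\max_{k\le d}\frac{(s+1)b_k}{M_k+1}.
$$
*Then $W_k$ is nondecreasing in $k$, and:*

*(a) $\mathbb EZ_k^p\le p!$ for every integer $p\ge1$;*

*(b) $\mathbb E(Z_k-1)^2\le11\min[1,\{(s+1)b_k\}^{-1}]$;*

*(c) $\mathbb E\Gamma^2\le C$.*

*Proof.* Monotonicity follows from $M_j\le N_j$. Write $(x)_p=x(x+1)\cdots(x+p-1)$. If $M\sim\operatorname{Bin}(N,\lambda)$ with $\lambda>0$, then
$$
\mathbb E\frac{(N+1)_p}{(M+1)_p}=\lambda^{-p}\Pr\{\operatorname{Bin}(N+p,\lambda)\ge p\}\le\lambda^{-p}. \tag{A.4}
$$

(a) Given the preceding counts, $M_j\sim\operatorname{Bin}(N_j,\lambda_j)$. By (A.4),
$$
Z^{[p]}=\pi_k^p\prod_{j\le k}\frac{(N_j+1)_p}{(M_j+1)_p}
$$
has mean at most one. The function $g(x)=(x+1)_p/(x+1)^p$ is nonincreasing and lies in $[1,p!]$. Since $N_{j+1}\le M_j\le N_j$,
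$$
1\le\frac{Z_k^p}{Z^{[p]}}=\prod_{j\le k}\frac{g(M_j)}{g(N_j)}\le\frac{g(M_k)}{g(N_0)}\le g(M_k). \tag{A.5}
$$
This proves (a).

(b) Part (a) gives $\mathbb E(Z_k-1)^2\le3$. Suppose that $B=(s+1)b_k>0$. As $M_k\sim\operatorname{Bin}(s,b_k)$, (A.4) gives $\mathbb E(M_k+1)^{-1}\le1/B$ and $\mathbb E(M_k+1)^{-2}\le2/B^2$. Apply (A.5) with $p=2$, followed by the Cauchy–Schwarz inequality and (a):
$$
\mathbb EZ_k^2\le1+\mathbb E\frac{Z_k^2}{M_k+1}\le1+\frac7B .
$$
Next let $G=\pi_k^{-1}\prod_{j\le k}M_j/N_j$, with $0/0=0$, so that $\mathbb EG\le1$. Telescoping as in (A.5), now with the increasing function $x/(x+1)$, gives $Z_kG\ge M_k/(M_k+1)$. Hence
$$
Z_k+G\ge2\sqrt{Z_kG}\ge2-\frac2{M_k+1},
$$
and so $\mathbb EZ_k\ge1-2/B$. The two bounds yield $\mathbb E(Z_k-1)^2\le11/B$.

(c) Discard indices with $b_k=0$. Given the preceding values, $M_{k+1}\sim\operatorname{Bin}(M_k,b_{k+1}/b_k)$. By (A.4), $b_k^3/(M_k+1)_3$ is a nonnegative supermartingale with initial mean at most $(s+1)^{-3}$. Since $(M+1)_3\le6(M+1)^3$, the maximal inequality gives $\Pr(\Gamma\ge t)\le6/t^3$. ∎

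### A.3 The effect of one participant and the bias

Write $\widehat Pf=\int f\,d\widehat P$. Let $\widehat\mu(u)$ be the mean of $f$ at the end of the empirical walk started from $u$. Thus $\widehat\mu(\emptyset)=\widehat Pf$, and $\widehat\mu(u)=f(u)$ if $M_u=0$. A superscript "$-$" indicates that participant $n$ has been deleted.

**Lemma A.2.** *Let $u_0\prec\cdots\prec u_D$ be the observed path of participant $n$. Compute $W_k$ from the other $n-1$ participants, and put $W_{-1}=0$. Then*
$$
\widehat Pf-\widehat P^-f=\sum_{k<D}W_k\{\widehat\mu^-(u_{k+1})-\widehat\mu^-(u_k)\}. \tag{A.6}
$$
*Moreover,*
$$
|\widehat Pf-\widehat P^-f|\le W_{D-1},\qquad n\,\mathbb EW_{D-1}^2\le4/\nu . \tag{A.7}
$$

*Proof.* All counts refer to the other participants. Put $t_k=\widehat\mu(u_k)-\widehat\mu^-(u_k)$. We have $t_D=0$, and $\widehat\mu=\widehat\mu^-$ off the path. Also $\sum_xN_{u_kx}\widehat\mu^-(u_kx)=M_k\widehat\mu^-(u_k)$, including when $M_k=0$. For $k<D$ it follows that
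$$
(M_k+1)t_k=\widehat\mu^-(u_{k+1})-\widehat\mu^-(u_k)+(N_{k+1}+1)t_{k+1}.
$$
Iterating, with $N_0+1=n$, gives (A.6). The first bound in (A.7) follows from (A.2) and the monotonicity of $W_k$. For the second, condition on participant $n$, apply Lemma A.1(a) with $p=2$, and then use (A.1). ∎

**Lemma A.3.** *If $f$ has width at most $w$, then*
$$
|\mathbb E\widehat Pf-Pf|\le w/\nu,\qquad \mathbb E(\widehat Pf-Pf)^2\le5w/\nu .
$$

*Proof.* If $w=0$, then $f$ is constant, so assume $w\ge1$. Write
$$
\widehat Pf-Pf=(\widehat P\mu_f-Pf)+\widehat P(f-\mu_f).
$$
Telescoping along the empirical walk shows that
$$
\widehat P\mu_f-Pf=\sum_{k<K}\ \sum_{\substack{u\text{ of length }k\\M_u\ge1}}\frac{\widehat P[u]}{M_u}\sum_{i:O_i\succ u}\{\mu_f(Y_{i,1:k+1})-\mu_f(u)\}.
$$
By (F), the $k$th term has conditional mean zero given $\mathcal F_k$.

The function $f-\mu_f$ is bounded by one and vanishes at decided histories. Consider one of the at most $w$ paths $u_0\prec\cdots\prec u_d$ that cover the undecided histories. At most one $u_k$ carries positive $\widehat P$-mass, and it has $M_k=0$. Using Lemma A.1 with $s=n$, this mass is
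$$
\prod_{j<k}\frac{N_{j+1}}{M_j}\le\prod_{j<k}\frac{N_{j+1}+1}{M_j+1}=W_k\le W_d ,
$$
and $\mathbb EW_d\le1/\{(n+1)\pi_d\}\le1/\nu$. Summing over the paths proves the bias bound.

By (A.7) and the Efron–Stein inequality, $\operatorname{Var}(\widehat Pf)\le4/\nu$. The mean squared error is therefore at most $\min(1,4/\nu+w^2/\nu^2)\le5w/\nu$. ∎

### A.4 Linearization

**Lemma A.4.** *If $f$ has width at most $w$, then*
$$
n\,\mathbb E\{\widehat Pf-\widehat P^-f-\psi_f(O_n)/n\}^2\le Cw^{1/2}\nu^{-3/2}.
$$

*Proof.* Let $w(v)$ be the number of maximal undecided histories $v'\succeq v$. This is the width of $f$ restricted to the extensions of $v$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$
\xi(u)=\min\left\{1,\ \max_{v\preceq u}\frac{w(v)}{\nu P[v]}\right\}.
$$
Fix $t>0$ and consider the minimal histories with $w(v)>t\nu P[v]$. None is a prefix of another, so their values $w(v)$ sum to at most $w$. Hence $\Pr\{\xi(\mathbf Y)>t\}\le w/(\nu t)$, and
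$$
\mathbb E\xi(\mathbf Y)\le\mathbb E\xi(\mathbf Y)^{1/2}\le2(w/\nu)^{1/2}. \tag{A.8}
$$

Use the notation of Lemma A.2, and let $e_k=\widehat\mu^-(u_k)-\mu_k$. By (A.6), the difference to be bounded is $E_1+E_2$, where
$$
E_1=\sum_{k<D}\frac{Z_k-1}{n\pi_k}(\mu_{k+1}-\mu_k),\qquad E_2=\sum_{k<D}W_k(e_{k+1}-e_k).
$$

*The term $E_1$.* Given the other participants, its summands are martingale differences along the path of participant $n$. Thus, with $u_k=Y_{1:k}$ for that participant,
$$
\mathbb EE_1^2=\frac1{n^2}\sum_{k<K}\mathbb E\frac{(Z_k-1)^2(\mu_{k+1}-\mu_k)^2}{\pi_k}.
$$
The increment $\mu_{k+1}-\mu_k$ vanishes unless $u_k$ is undecided. In that case $w(u_k)\ge1$ and $nb_k\ge\nu P[u_k]$, so Lemma A.1(b) gives $\mathbb E\{(Z_k-1)^2\mid\mathbf Y\}\le11\xi(u_k)$.

The sequence $\xi(u_k)$ is adapted and nondecreasing, and $\sum_{k\ge j}\mathbb E\{(\mu_{k+1}-\mu_k)^2\mid Y_{1:j}\}\le1$. Writing $\xi(u_k)$ as the sum of its increments therefore gives
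$$
\sum_k\mathbb E\{\xi(u_k)(\mu_{k+1}-\mu_k)^2\}\le\mathbb E\xi(\mathbf Y).
$$
Consequently $\mathbb EE_1^2\le11\,\mathbb E\xi(\mathbf Y)/(n^2\epsilon)$.

*The term $E_2$.* Condition on $O_n=u_d$ with $d\ge1$, and write $W=W_{d-1}$. By (A.2) and the Cauchy–Schwarz inequality,
$$
E_2^2\le2WH,\qquad H=We_d^2+\sum_{k<d}(W_k-W_{k-1})e_k^2\le2W .
$$
Let $\mathcal F_k$ now refer to the other participants, and take $\Gamma$ over the incomplete histories on the path.

Suppose that $u_k$ is undecided. Given $\mathcal F_k$, the $M_k$ participants who continue past $u_k$ are an i.i.d. sample from the problem rooted at $u_k$. That problem has positivity constant $\epsilon/\pi_k$ and width $w(u_k)$, and its product-limit estimator is $\widehat\mu^-(u_k)$. Lemma A.3 gives
$$
\mathbb E(e_k^2\mid\mathcal F_k)\le\min\left\{1,\frac{10\,w(u_k)\pi_k}{(M_k+1)\epsilon}\right\}\le10(1+\Gamma)\xi(u_d).
$$
The first inequality also holds when $M_k=0$, because $|e_k|\le1$ and $\pi_k\ge\epsilon$. If $u_k$ is decided, then $e_k=0$.

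The coefficient of each $e_k^2$ in $H$ is $\mathcal F_k$-measurable. By Lemma A.1(a) and (c),
$$
\mathbb EH\le20\,\xi(u_d)\,\mathbb E\{W(1+\Gamma)\}\le\frac{C\xi(u_d)}{n\pi_{d-1}} .
$$
It follows that
$$
\mathbb E(WH)\le\{\mathbb E(W^2H)\,\mathbb EH\}^{1/2}\le(2\,\mathbb EW^3\,\mathbb EH)^{1/2}\le\frac{C\xi(u_d)^{1/2}}{(n\pi_{d-1})^2}.
$$
Now remove the conditioning, using $\xi(u_D)\le\xi(\mathbf Y)$ and (A.1). This gives $\mathbb EE_2^2\le C\,\mathbb E\xi(\mathbf Y)^{1/2}/(n^2\epsilon)$. Combining the two terms with (A.8) proves the lemma. ∎

### A.5 Proofs of Theorem 1, Corollary 2 and Theorem 3

We return to two groups, each of which has $n_a\epsilon\ge\nu$.

*Proof of Theorem 1.* By independence of the groups,
$$
\mathbb E\widehat\theta-\theta=\iint h\,d(\mathbb E\widehat P_1-P_1)\,d(\mathbb E\widehat P_0)+\iint h\,dP_1\,d(\mathbb E\widehat P_0-P_0).
$$
Lemma A.3 bounds each term by $w/\nu$ in absolute value. Applying (A.7) conditionally on the other group gives $\sum_{a,i}\mathbb E\Delta_{ai}^2\le8/\nu$. The Efron–Stein inequality then gives the variance bound.

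By (A.3), $\mathbb EL=0$. For independent $\mathbf Y\sim P_1$ and $\mathbf Y'\sim P_0$, orthogonality of the two projections of $h$ gives
$$
\nu V\le\operatorname{Var}f_1(\mathbf Y)+\operatorname{Var}f_0(\mathbf Y')\le\operatorname{Var}h(\mathbf Y,\mathbf Y')\le\tfrac14 .
$$

For the remainder, put $\widehat f_1=\int h(\cdot,u')\widehat P_0(du')$, and let $\widehat P_1^-$ omit treated participant $i$. Then
$$
\Delta_{1i}-\frac{\psi_1(O_{1i})}{n_1}=\left\{(\widehat P_1-\widehat P_1^-)f_1-\frac{\psi_1(O_{1i})}{n_1}\right\}+(\widehat P_1-\widehat P_1^-)(\widehat f_1-f_1).
$$
The term in braces is a $P_0$-average of the corresponding terms for $h(\cdot,y')$. Lemma A.4 and Jensen's inequality bound the sum over $i$ of its second moments by $Cw^{1/2}\nu^{-3/2}$.

For the last term, (A.7) shows that the signed measure $\widehat P_1-\widehat P_1^-$ has total variation norm at most $2W_{D-1}$. Condition on the treated group and apply Minkowski's inequality. The conditional second moment is at most
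$$
4W_{D-1}^2\sup_u\mathbb E\{\widehat f_1(u)-f_1(u)\}^2\le20W_{D-1}^2\,w/\nu ,
$$
by Lemma A.3 in the control group. Summing over $i$ and using (A.7) gives $80w/\nu^2$. The control group is treated symmetrically, so
$$
\sum_{a,i}\mathbb E\{\Delta_{ai}-\psi_a(O_{ai})/n_a\}^2\le C\delta^2. \tag{A.9}
$$
Subtracting $\Delta_{ai}-\psi_a(O_{ai})/n_a$ from $\widehat\theta-\theta-L$ leaves a quantity that does not depend on participant $(a,i)$. Thus (A.9) and the Efron–Stein inequality bound the variance of $\widehat\theta-\theta-L$ by $C\delta^2$. Its mean is at most $2w/\nu$ in absolute value. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 1 with $w=1$ and the triangle inequality.

For the lower bound, choose three outcomes in strictly increasing hierarchical order. Concentrate the larger group at the middle outcome and the smaller group on the other two. Observe each participant completely with probability $\epsilon$, and otherwise not at all. Then $\theta$ is a Bernoulli parameter, observed through $B\sim\operatorname{Bin}(n,\epsilon)$ trials.

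Following Hodges and Lehmann (1950), use the $\operatorname{Beta}(\sqrt\nu/2,\sqrt\nu/2)$ prior. Given $B$, the Bayes risk is
$$
\frac1{4(\sqrt\nu+1)}\cdot\frac{\sqrt\nu}{\sqrt\nu+B}.
$$
By Jensen's inequality, its expectation is at least $1/\{4(1+\sqrt\nu)^2\}$. ∎

*Proof of Theorem 3.* Let $\widetilde V=\sum_{a,i}\psi_a(O_{ai})^2/n_a^2$. The Euclidean triangle inequality and (A.9) give $\mathbb E(\widehat V^{1/2}-\widetilde V^{1/2})^2\le C\delta^2$.

By (A.3), $\mathbb E\widetilde V=V$ and $|\psi_a|/n_a\le1/\nu$. Hence $\operatorname{Var}\widetilde V\le V/\nu^2$. If $V>0$, then
$$
\mathbb E(\widetilde V^{1/2}-V^{1/2})^2\le\frac{\operatorname{Var}\widetilde V}V\le\frac1{\nu^2}\le\delta^2 .
$$
If $V=0$, the left side is zero. This proves the stated bound.

The summands of $L$ are independent and bounded by $1/\nu\le\delta$. If $\delta^2/V\to0$, Lindeberg's theorem therefore applies to $L/V^{1/2}$. The remainder bounds and Slutsky's theorem finish the proof. ∎

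### A.6 Proof of Theorem 4

(a) Work within one group. Once a record stops, extend it at each step by a draw from $q(\cdot\mid u)$, where $u$ is its current history. Generate these draws from fresh independent uniform variables.

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the uniform variables used for the first $k$ coordinates. The first $k$ coordinates of all completed records are $\mathcal G_k$-measurable, and so is the next pairing. Distinct records obtain their next coordinates from distinct participants or from fresh draws. By (F), these coordinates are conditionally independent given $\mathcal G_k$, each with the law $q(\cdot\mid u)$ for its own history $u$. Induction on $k$ shows that the completed records are i.i.d. from $P_a$. The two groups are independent, and positivity has not been used.

Let $U$ be the average of $h$ over the $m^2$ completed pairs, so that $\underline U\le U\le\overline U$. For a two-sample U-statistic with kernel in $[0,1]$ and both sample sizes equal to $m$, Hoeffding (1963, Section 5) gives $\Pr(|U-\theta|\ge r)\le2e^{-2mr^2}$. The coverage claim follows.

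(b) Fix a path $u_0\prec\cdots\prec u_{K-1}$, and let $X$ count the records of group $a$ that stop on it. Put $p_k=P_a[u_k]$, and let $T_k$ count the completed records that pass through $u_k$. No record stops at $u_k$ if $T_k\le M_k$.

Fix $0<s\le m$, and let $\kappa$ be the last index with $mp_\kappa\ge s$. For $k\le\kappa$, each of $T_k/p_k$ and $M_k/b_k$ is a martingale in its own filtration. Also $n_ab_\kappa\ge\nu p_\kappa\ge s$. As in Wellner (1978), Doob's inequality for exponentials and the binomial Chernoff bounds give
$$
\Pr\{T_k\ge(1+\eta/2)mp_k\text{ for some }k\le\kappa\}\le e^{-\eta^2s/10},
$$
$$
\Pr\{M_k\le(1-\eta/2)n_ab_k\text{ for some }k\le\kappa\}\le e^{-\eta^2s/8}.
$$
We have $mp_k\le(1-\eta)n_ab_k$ and $(1+\eta/2)(1-\eta)\le1-\eta/2$. Outside the two events above, therefore, $T_k<M_k$ for all $k\le\kappa$. Then $X=0$ if $\kappa=K-1$, and $X\le T_{\kappa+1}$ otherwise.

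In the latter case $T_{\kappa+1}$ is binomial with mean less than $s$, so $\Pr(T_{\kappa+1}\ge2s)\le e^{-s/3}$. A union bound gives
$$
\Pr(X\ge2s)\le3e^{-\eta^2s/10}.
$$
This also holds for $s>m$, because $X\le m$. Integrating gives $\mathbb EX\le60/\eta^2$.

In every unresolved pair, one record stops on the path of the other record's completion. That completion is independent of the first record's group. Applying the bound to each of the $2m$ completions shows that the expected number of unresolved pairs is at most $120m/\eta^2$. Dividing by $m^2$ proves (b).

(c) Coverage follows from (a) and $\sum_j1/\{j(j+1)\}=1$. The length bound is trivial if $\nu<4$. Otherwise take $j=\lceil\log_2(2/\epsilon)\rceil$, so that $\nu/8\le m_j\le\nu/2$. By (b) with $\eta=1/2$, the expected length is at most
$$
\frac{480}{m_j}+\sqrt{\frac{2\log\{2j(j+1)/\alpha\}}{m_j}} .
$$
Since $j\le\log_2(4/\epsilon)$, this has the stated order. ∎

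### A.7 Proofs for Section 3

*Proof of Theorem 5.* The finite-width case follows from Theorem 1. For infinite width we embed a construction of the type used by Robins and Ritov (1997).

After exchanging the groups if necessary, for arbitrarily large $J$ there are a comparator $y'$ and undecided histories $v_1,\dots,v_J$, none a prefix of another. Choose completions $y_j^0,y_j^1$ of $v_j$ with
$$
h(y_j^1,y')-h(y_j^0,y')\ge\tfrac12 .
$$
Let every control participant have the fully observed outcome $y'$.

For $t\in\{0,1\}$, define a prior on the treated law as follows. Draw independent $z_j\in\{0,1\}$ with $\Pr(z_j=t)=1/(1+\epsilon)$. Let $P_1$ be uniform on the $J$ points $y_j^{z_j}$. A participant drops out immediately after $v_j$ with probability $1-\epsilon$ if $z_j=t$, and there is no other dropout. Every such law is monotone missing at random and belongs to $\mathcal P_\epsilon$.

Averaging over $z_j$, a participant in cell $j$ is observed as $y_j^0$, $y_j^1$ or $v_j$ with probabilities
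$$
\frac\epsilon{1+\epsilon},\qquad\frac\epsilon{1+\epsilon},\qquad\frac{1-\epsilon}{1+\epsilon},
$$
whatever the value of $t$. The two marginal laws of the data therefore coincide on the event that the treated participants occupy distinct cells. That event has probability at least $1-n_1^2/J$.

Under prior $t$, the target has some mean $\bar\theta_t$ and variance at most $1/(4J)$. Moreover,
$$
\bar\theta_1-\bar\theta_0\ge\gamma:=\frac{1-\epsilon}{2(1+\epsilon)}.
$$
For any estimator $T$, it follows that
$$
\mathbb E_0(T-\bar\theta_0)^2+\mathbb E_1(T-\bar\theta_1)^2\ge(1-n_1^2/J)\gamma^2/2 .
$$
By the triangle inequality, the worst-case root mean squared error is at least
$$
\frac\gamma2\left(1-\frac{n_1^2}J\right)^{1/2}-\frac1{2\sqrt J}.
$$
Letting $J\to\infty$ proves the bound. ∎

In the covariate example of Section 3.2, take the $v_j$ to be distinct covariate values. The control covariate may be made uniform on the same values without changing the argument. The impossibility therefore persists under randomization.

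*Proof of the claim in Remark 3.* We use Theorem 2 of Zeng et al. (2024). Suppose that $X\in\{1,\dots,d\}$, that $B$ and $Z$ are binary, and that $\epsilon\le\Pr(B=1\mid X)\le1-\epsilon$ for a fixed $\epsilon<1/2$. For $d=O(n\log n)$ and large $n$, their theorem bounds the minimax squared error for
$$
\tau=\sum_j\Pr(X=j)\Pr(Z=1\mid X=j,B=1),
$$
from $n$ observations of $(X,B,Z)$, below by a constant multiple of $\{d/(n\log n)\}^2$.

Choose $v_j,y_j^0,y_j^1$ as above with $J=w$. At least $d\ge w/3$ indices share the same pair of values $h(y_j^0,y')$ and $h(y_j^1,y')$. Relabel them as $1,\dots,d$, and keep the control group at $y'$. Set $O=y_X^Z$ if $B=1$, and $O=v_X$ otherwise. This produces data from a law in $\mathcal P_\epsilon$ whose target is a known affine function of $\tau$ with slope at least $1/2$. The lower bound transfers. ∎

*Proof of Proposition 6.* For an order of the stated form, the undecided histories against $y'$ are exactly its incomplete prefixes. The width is therefore one.

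Conversely, suppose that the width is one. Every incomplete prefix of $y'$ is undecided against $y'$, since the completion $y'$ is a tie and any other completion is not. Every other history of the same length must therefore be decided against $y'$.

Let $v\ne v'$ have the same length, and let $y\succeq v$ and $y'\succeq v'$ be complete. We have shown that $h(y,y')$ does not depend on $y$ for fixed $y'$. By symmetry it does not depend on $y'$ for fixed $y$, so it is constant. Taking $v=ux$ and $v'=ux'$ defines a comparison of $x$ and $x'$ at the history $u$. This comparison inherits totality and transitivity from the original order. ∎
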